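# SHARP BOUNDS ON STEP SIZE JUMPS IN AN ITERATIVE METHOD FOR VARIATIONAL INEQUALITY PROBLEMS AND FIXED POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how the step sizes $t_n$ in a viscosity scheme of Qin, Kang, Su and Shang may vary when they are too large for the scheme to be nonexpansive. The operator is $\kappa$-cocoercive, the weight $b_n$ of the projection step is bounded away from zero, and $\lambda_n=b_nt_n$ stays in a compact subset of $(0,2\kappa)$. A common solution is assumed to exist, and the strict pseudocontraction is absent or has a small, nonvanishing weight. We prove strong convergence if the steps fall by at most $\lambda_n+o(1)$ per iteration, or if they vary arbitrarily in an interval of length $4\kappa-2\sup_n\lambda_n$. A planar example shows that the first bound cannot be multiplied by any factor greater than one. For the scheme without the viscosity term, where we obtain weak convergence, the second bound has the right order: an interval of fixed length admits periodic orbits however large the steps are.

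## 1. Introduction and preliminaries

Projection methods have accompanied the theory of variational inequalities since the work of Stampacchia [12]. Their convergence theorems usually restrict both the size and the variation of the steps. This paper concerns the way these two restrictions interact.

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $P_C$ is the metric projection. We use the following notions for mappings $A:C\to H$ and $T:C\to C$, each inequality being required for all $x,y\in C$.

(a) $A$ is *$\kappa$-cocoercive*, where $\kappa>0$, if $\langle Ax-Ay,x-y\rangle\ge\kappa\|Ax-Ay\|^2$.

(b) $A$ is *relaxed $(\mu,\nu)$-cocoercive*, where $\mu,\nu>0$, if $\langle Ax-Ay,x-y\rangle\ge-\mu\|Ax-Ay\|^2+\nu\|x-y\|^2$.

(c) $T$ is a *$k$-strict pseudocontraction*, where $0\le k<1$, if $\|Tx-Ty\|^2\le\|x-y\|^2+k\|(I-T)x-(I-T)y\|^2$.

An $L$-Lipschitz mapping satisfying (b) with $\nu>\mu L^2$ is strongly monotone (compare Saeidi [10]), and it is $\kappa$-cocoercive with
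$$\kappa=(\nu-\mu L^2)/L^2.\tag{1.1}$$

We write $F(T)$ for the fixed point set of $T$. Given a proper lower semicontinuous convex function $\varphi$ with $\operatorname{dom}\varphi\subset C$, put
$$\operatorname{prox}_{t\varphi}=(I+t\partial\varphi)^{-1},\qquad VI(\varphi,A)=\{p\in C:-Ap\in\partial\varphi(p)\}.$$
For the indicator function of $C$, these are $P_C$ and the set $VI(C,A)$ of all $p\in C$ with $\langle Ap,x-p\rangle\ge0$ for every $x\in C$.

Building on Iiduka and Takahashi [6] and on the viscosity method of Moudafi [8], Qin, Kang, Su and Shang [9] studied the process
$$\begin{cases}z_n=\omega_nx_n+(1-\omega_n)P_C(x_n-t_nAx_n),\\ x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_n\big(\delta_nSx_n+(1-\delta_n)z_n\big).\end{cases}\tag{1.2}$$
Here $f$ is a contraction, $S=kI+(1-k)T$, and the weights lie in $(0,1)$ and satisfy
$$\begin{gathered}\alpha_n+\beta_n+\gamma_n=1,\qquad \alpha_n\to0,\qquad \textstyle\sum\alpha_n=\infty,\\ 0<\liminf\beta_n\le\limsup\beta_n<1,\qquad \delta_n\to\delta\in(0,1),\qquad\omega_n\to\omega\in(0,1).\end{gathered}\tag{1.3}$$
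With $\kappa$ as in (1.1), their theorem requires $0<\inf t_n\le\sup t_n\le2\kappa$ and, as printed,
$$\lim_{n\to\infty}|t_n-t_{n+1}|=1.\tag{1.4}$$
Their proof uses the limit $0$, so (1.4) is evidently a misprint. It nevertheless suggests a question. The projection enters (1.2) only with the weight $b_n=\gamma_n(1-\delta_n)(1-\omega_n)$, so it is natural to bound $\lambda_n=b_nt_n$ instead of $t_n$. *May the steps then keep jumping, and by how much?*

The closest earlier results concern the relaxed forward–backward iteration
$$x_{n+1}=(1-b_n)x_n+b_n\operatorname{prox}_{t_n\varphi}(x_n-t_nAx_n).\tag{1.5}$$
The work of Latafat and Patrinos [7] and Giselsson [4] gives weak convergence when $t_n<4\kappa$ and $b_n<2-t_n/(2\kappa)$, with uniform margins. This is the widest published range we know for general cocoercive $A$ and prescribed weights. It holds with any maximal monotone operator in place of $\partial\varphi$, and in that generality $4\kappa$ cannot be exceeded (Remark 2.1). See [1] for the corresponding dynamics, and [11] for a recent use of subdifferential structure to enlarge the parameter range of Douglas–Rachford splitting.

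Theorem 2.1 gives one condition on the variation of the steps, valid for bounded steps of any size. Theorems 2.2 and 2.3 test its two extreme cases. In particular, for $T=I$ and $\limsup\lambda_n<2\kappa$, condition (1.4) guarantees convergence when $\liminf\lambda_n\ge1$, and this threshold is exact (Corollary 2.3).

Our energy is built from the regularized gap function of Fukushima [3]. Xia, Leung and Wang [13] combined that function with the squared distance to study projection dynamics with a constant step. The idea of fitting a convex set to a cycle of roots of unity appears in Goujaud, Taylor and Dieuleveut [5].

The proofs rely on three known lemmas.

**Lemma 1.1** ([15]). *If $T:C\to C$ is a $k$-strict pseudocontraction, then $S=kI+(1-k)T$ is nonexpansive and $F(S)=F(T)$.*

**Lemma 1.2** ([2]). *If $U:C\to C$ is nonexpansive, then $F(U)$ is closed and convex. If moreover $x_n\rightharpoonup x$ and $x_n-Ux_n\to0$, then $x\in F(U)$.*

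**Lemma 1.3** ([14]). *Suppose that $0\le W_{n+1}\le(1-\gamma_n)W_n+\gamma_n\vartheta_n$, where $\gamma_n\in(0,1)$, $\sum\gamma_n=\infty$ and $\limsup\vartheta_n\le0$. Then $W_n\to0$.*

## 2. Main results

**Theorem 2.1.** *For each $\varepsilon\in(0,1)$ there is a number $a(\varepsilon)>0$ with the following property. Let $\varphi$ be as above, $A:C\to H$ a $\kappa$-cocoercive mapping, $f:C\to C$ a contraction with coefficient $\alpha\in(0,1)$, and $T:C\to C$ a $k$-strict pseudocontraction. Put $S=kI+(1-k)T$ and suppose that $F=F(T)\cap VI(\varphi,A)\ne\emptyset$. Starting from $x_1\in C$, let*
$$\begin{cases}y_n=\operatorname{prox}_{t_n\varphi}(x_n-t_nAx_n),\\ x_{n+1}=\alpha_nf(x_n)+a_nSx_n+b_ny_n+(1-\alpha_n-a_n-b_n)x_n,\end{cases}\tag{2.1}$$
*where $\alpha_n,b_n,t_n>0$ and $a_n\ge0$. Put $\lambda_n=b_nt_n$ and assume:*

(C1) *$\alpha_n+a_n+b_n\le1$;*

(C2) *$\alpha_n\to0$ and $\sum\alpha_n=\infty$;*

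(C3) *$b_n\ge\varepsilon$ and $\varepsilon\kappa\le\lambda_n\le(2-\varepsilon)\kappa$ for all large $n$;*

(C4) *there are numbers $s_n\ge t_n$ such that*
$$\limsup_{n\to\infty}\left(\frac{(s_n-s_{n+1})^+}{\lambda_n}+\frac{s_n-t_n}{4\kappa-2\lambda_n}\right)\le1;$$

(C5) *either $T=I$, or $\liminf a_n>0$ and $a_n\le a(\varepsilon)$.*

*Then $\{x_n\}$ converges strongly to the unique point $\bar x$ satisfying $\bar x=P_Ff(\bar x)$.*

The process (1.2) is the case of (2.1) in which $\varphi$ is the indicator function of $C$, $a_n=\gamma_n\delta_n$ and $b_n=\gamma_n(1-\delta_n)(1-\omega_n)$.

**Proof.** Replacing $A,\varphi,t_n,s_n$ by $\kappa A,\kappa\varphi,t_n/\kappa,s_n/\kappa$, we may assume that $\kappa=1$. Write
$$x_{n+1}=x_n+b_n(y_n-x_n)+w_n.$$
We claim that there are constants $c\in(0,1)$ and $K\ge1$, depending only on $\varepsilon$, and numbers $\Phi_n\ge c\|x_n-y_n\|^2$, such that
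$$\tfrac12\|x_{n+1}-p\|^2+\Phi_{n+1}\le\tfrac12\|x_n-p\|^2+(1-c)\Phi_n+\langle w_n,x_n-p\rangle+K\|w_n\|^2\tag{2.2}$$
for all large $n$ and all $p\in VI(\varphi,A)$. The proof of the claim uses only (C3), (C4), $b_n\le1$ and $x_n\in C$.

Let $\rho_n$ and $\chi_n$ be the two fractions in (C4). We consider $n$ so large that (C3) and $\rho_n+\chi_n\le1+\zeta$ hold from then on, where $\zeta\in(0,1]$ will be fixed below. Then
$$\varepsilon\le\lambda_n\le t_n\le2/\varepsilon,\qquad t_n\le s_n\le2/\varepsilon+8.$$
The constants $K_i$ and those implicit in $O(\cdot)$ depend only on $\varepsilon$. We omit the index $n$ and mark the index $n+1$ by a prime.

*First, we separate off the perturbation.* Define $v_1=y_1$ and $v'=(1-b)v+by$, so that $v\in\operatorname{dom}\varphi$. Put $u=x-v$. Then $u'=(1-b)u+w$, whence
$$\|u'\|^2\le(1-\varepsilon)\|u\|^2+\|w\|^2/\varepsilon.\tag{2.3}$$
With $g=Ax-u/t$ we have $y=\operatorname{prox}_{t\varphi}(v-tg)$. Set
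$$Y=\operatorname{prox}_{s\varphi}(v-sg),\qquad r=\frac{y-v}{t},\qquad R=\frac{Y-v}{s},\qquad e=r-R.$$
Then $\xi=-g-r\in\partial\varphi(y)$ and $\Xi=-g-R\in\partial\varphi(Y)$. The function
$$B(z)=\varphi(z)-\varphi(Y)-\langle\Xi,z-Y\rangle$$
is convex and nonnegative. Put
$$D=B(v),\qquad q=\frac{\varphi(v)-\varphi(y)-\langle\xi,v-y\rangle}{t}\ge0,\qquad m=\frac{B(v)-B(y)}{t}=q+\langle e,r\rangle.$$
Since $\xi\in\partial\varphi(y)$,
$$0\le B(y)\le\langle e,Y-y\rangle=(s-t)\langle e,r\rangle-s\|e\|^2.$$
In particular $\|e\|^2\le\langle e,r\rangle$; note that $e=0$ if $s=t$. Using $D=tm+B(y)$, we obtain
$$0\le q\le m,\qquad s\|e\|^2\le(s-t)m,\qquad D\le sm,\qquad \|R\|\le\|r\|\le(1+s/t)\|R\|.\tag{2.4}$$
The last inequality follows by expanding $\langle r-R,sR-tr\rangle\ge0$.

*Next, we estimate $D$ and the energy $E=D/s+\frac12\|R\|^2$.* Convexity gives $0\le B(v')\le D-\lambda m$. Since $D'=B(v')-B(Y')+s'\langle\Xi'-\Xi,R'\rangle$, it follows that
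$$D'\le D-\lambda m+s'\langle\Xi'-\Xi,R'\rangle.\tag{2.5}$$
Put $d=g'-g$, $\sigma=\|u\|+\|u'\|$ and $\eta=\sigma(\|r\|+\sigma)$. We have $x'-x=\lambda r+O(\sigma)$ and $Ax'-Ax=d+O(\sigma)$. Cocoercivity therefore gives
$$d=O(\|r\|+\sigma),\qquad\lambda\langle r,d\rangle\ge\|d\|^2-O(\eta).\tag{2.6}$$
As $R'=R-d-(\Xi'-\Xi)$, inequality (2.5) yields both
$$D'\le D-\lambda m+K_1\|\Xi'-\Xi\|(\|r\|+\sigma)\tag{2.7}$$
and
$$E'\le\frac{D-\lambda m}{s'}+\tfrac12\|R-d\|^2-\tfrac12\|\Xi'-\Xi\|^2.$$
Let $s_*=\min\{s,s'\}=s-\rho\lambda$. From $D-\lambda m\ge0$ and $D\le sm$, we get
$$\frac{D-\lambda m}{s'}\le\frac{D-\lambda m}{s_*}\le\frac Ds+\frac{\lambda(\rho-1)m}{s_*}.$$
By (2.6) and (2.4),
$$\begin{aligned}\tfrac12\|R-d\|^2-\tfrac12\|R\|^2&\le\langle e,d\rangle-\Big(\frac1\lambda-\frac12\Big)\|d\|^2+O(\eta)\\&\le\frac{\lambda\|e\|^2}{4-2\lambda}+O(\eta)\le\frac{\lambda\chi m}{s_*}+O(\eta).\end{aligned}$$
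Since $\rho+\chi\le1+\zeta$ and $s_*\ge\varepsilon$, we conclude that
$$E'\le E-\tfrac12\|\Xi'-\Xi\|^2+\zeta\lambda m/\varepsilon+O(\eta).\tag{2.8}$$

*Next, we estimate the distance to $p$.* Put $G=Ax-Ap$ and
$$h(z)=\varphi(z)-\varphi(p)+\langle Ap,z-p\rangle\ge0.$$
The subgradient inequality for $\xi$ gives
$$\langle Ap+\xi,v-p\rangle\ge h(v)-tq,\qquad h(v)\ge b\big(h(v)-h(y)\big)\ge-\lambda\langle Ap+\xi,r\rangle.$$
Also $Ap+\xi=-G-r+u/t$ and $\langle G,x-p\rangle\ge\|G\|^2$. Hence
$$\langle Ax+\xi,x-p\rangle\ge\|G\|^2+\lambda\langle G+r,r\rangle-tm-O(\sigma\|G\|+\eta).$$
Now $x'-x=w-\lambda(Ax+\xi)$ and $\|x'-x\|^2=\lambda^2\|r\|^2+O(\eta)$. Therefore
$$\begin{aligned}\tfrac12\|x'-p\|^2\le{}&\tfrac12\|x-p\|^2+\langle w,x-p\rangle+\lambda tm\\&-\lambda\Big[\big(1-\tfrac\lambda2\big)\|G\|^2+\tfrac\lambda2\|G+r\|^2\Big]+O(\sigma\|G\|+\eta).\end{aligned}$$
The subtracted term is at least $3c_0(\|G\|^2+\|r\|^2)$, where $c_0=\varepsilon^2/18$. Absorbing $\sigma\|G\|$ by Young's inequality, we obtain
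$$\tfrac12\|x'-p\|^2\le\tfrac12\|x-p\|^2+\langle w,x-p\rangle+\lambda tm-3c_0\|r\|^2+O(\eta).\tag{2.9}$$

*We now combine these estimates.* Choose
$$K_2=1+2/\varepsilon,\qquad K_3=(K_1K_2)^2/c_0,\qquad\zeta=\min\{1,\varepsilon/(2K_3)\},$$
and put $\Psi=K_2D+K_3E$. Observe that
$$K_1K_2\|\Xi'-\Xi\|(\|r\|+\sigma)\le\tfrac12K_3\|\Xi'-\Xi\|^2+c_0(\|r\|^2+\sigma^2).$$
Add $K_2$ times (2.7) and $K_3$ times (2.8) to (2.9). Applying Young's inequality to $\eta$ and using $\sigma\le2\|u\|+\|w\|$, we get
$$\tfrac12\|x'-p\|^2+\Psi'\le\tfrac12\|x-p\|^2+\Psi+\langle w,x-p\rangle-\tfrac\varepsilon2m-c_0\|r\|^2+K_4(\|u\|^2+\|w\|^2).$$
Let $\Phi=\Psi+(K_4+1)\|u\|^2/\varepsilon$. By (2.3), the same inequality holds for $\Phi$ with the last term replaced by $-\|u\|^2+K\|w\|^2$. By (2.4),
$$\Phi=O(m+\|r\|^2+\|u\|^2),\qquad\|x-y\|^2=\|u-tr\|^2=O(\Phi).$$
This proves (2.2).

*Finally, we show that $x_n\to\bar x$.* The mapping $U=\operatorname{prox}_\varphi(I-A):C\to C$ is nonexpansive, and $F(U)=VI(\varphi,A)$. Thus $F$ is closed and convex, and the contraction $P_Ff$ has a unique fixed point $\bar x$. Since $y_n=\operatorname{prox}_\varphi(y_n+\xi_n)$ and $\xi_n+Ax_n=(x_n-y_n)/t_n$,
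$$\|y_n-Ux_n\|\le(1+1/\varepsilon)\|x_n-y_n\|.\tag{2.10}$$

Put $a(\varepsilon)=1/(8K)$ and $z=f(\bar x)-\bar x$. We have $w_n=\alpha_n(f(x_n)-x_n)+a_n(Sx_n-x_n)$. As $S$ is nonexpansive and fixes $\bar x$,
$$\langle w_n,x_n-\bar x\rangle\le-(1-\alpha)\alpha_n\|x_n-\bar x\|^2+\alpha_n\langle z,x_n-\bar x\rangle-\tfrac12a_n\|Sx_n-x_n\|^2.$$
By (C5),
$$K\|w_n\|^2\le16K\alpha_n^2\|x_n-\bar x\|^2+4K\alpha_n^2\|z\|^2+\tfrac14a_n\|Sx_n-x_n\|^2.$$
Let $W_n=\frac12\|x_n-\bar x\|^2+\Phi_n$. Since $\alpha_n\to0$, (2.2) gives, for large $n$,
$$W_{n+1}\le\big(1-(1-\alpha)\alpha_n\big)W_n+\alpha_n\vartheta_n,$$
where
$$\vartheta_n=\langle z,x_n-\bar x\rangle+4K\alpha_n\|z\|^2-\frac{2c\Phi_n+a_n\|Sx_n-x_n\|^2}{4\alpha_n}.$$
The quantity $\vartheta_n-\frac12(1-\alpha)W_n$ is bounded above. By induction, $\{W_n\}$ is bounded, and so is $\{x_n\}$.

Suppose that $\vartheta_{n_i}\ge\vartheta>0$ along a subsequence. We may assume that $x_{n_i}\rightharpoonup\hat x$. The fraction in $\vartheta_{n_i}$ is bounded, so $\Phi_{n_i}\to0$ and $Sx_{n_i}-x_{n_i}\to0$. By (2.10) and Lemma 1.2, $\hat x\in F$. Hence $\vartheta\le\langle z,\hat x-\bar x\rangle\le0$, a contradiction. Thus $\limsup\vartheta_n\le0$, and Lemma 1.3 gives $W_n\to0$. ∎

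Two choices of $s_n$ give explicit rules.

**Corollary 2.1.** *Theorem 2.1 holds with (C4) replaced by either of the following conditions:*

(i) *$\limsup(t_n-t_{n+1}-\lambda_n)\le0$;*

(ii) *$\limsup(\bar t-t_n+2\lambda_n)\le4\kappa$, where $\bar t=\limsup t_n$.*

**Proof.** Take $s_n=t_n$ in case (i) and $s_n=\sup_{j\ge n}t_j$ in case (ii). ∎

Condition (i) places no restriction on upward jumps. Condition (ii) allows arbitrary variation in any interval of length $4\kappa-2\sup\lambda_n$. It is automatic when $t_n\le2\kappa$, as in [9]. It is also automatic when $b_n=b\le1$ and $t_n\le2\kappa(2-b)$, as in [4, 7].

**Corollary 2.2.** *Let $A$ be $\kappa$-cocoercive, $VI(\varphi,A)\ne\emptyset$, $x_1\in C$ and $0<b_n\le1$. Under (C3) and (C4), the sequence (1.5) converges weakly to a point of $VI(\varphi,A)$.*

**Proof.** Apply (2.2) with $w_n=0$. Then $\sum\Phi_n<\infty$, and $\|x_n-p\|$ converges for each solution $p$. Every weak cluster point is a solution, by (2.10) and Lemma 1.2. These two facts imply weak convergence by Opial's lemma [2]. ∎

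We now show that the bound in (i) is exact. This is so even for the mappings of [9], with a constant weight and with upward jumps no larger than downward ones.

**Theorem 2.2.** *Let $0<\lambda<\bar\lambda<2\kappa$ and $J>\lambda$. There are a closed half-plane $C\subset\mathbb R^2$, a linear, $L$-Lipschitz, relaxed $(\mu,\nu)$-cocoercive mapping $A$ satisfying (1.1) and $VI(C,A)=\{0\}$, a point $x_1\in C$, and numbers $b,\bar\alpha\in(0,\frac14)$ with the following property. For every sequence $\{\alpha_n\}\subset[0,\bar\alpha]$ there are steps satisfying*
$$|t_{n+1}-t_n|=J,\qquad\lambda\le bt_n\le\bar\lambda\qquad(n\ge1),$$
*such that the sequence*
$$x_{n+1}=(1-\alpha_n-b)x_n+bP_C(x_n-t_nAx_n)$$
*satisfies $\|x_n\|\ge\frac12$ for all $n$.*

**Proof.** Identify $\mathbb R^2$ with $\mathbb C$ and put $\rho=J/\lambda>1$. Choose $\tau_0$ so large that $1+\rho\pi/\tau_0<\min\{\rho,\bar\lambda/\lambda\}$. Let $\ell\in(0,\pi)$ solve $\ell+\rho\ell^2/(2\tau_0)=\pi$, and put
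$$\tau(\sigma)=\tau_0+\rho\min\{\sigma,2\ell-\sigma\},\qquad0\le\sigma\le2\ell.$$

*First, we construct a continuous orbit that gains energy.* For $C=\{\operatorname{Im}x\le c\}$, consider
$$\tau_0\dot x=P_C(x+i\tau x)-x,\qquad x(0)=i.\tag{2.11}$$
With $x=u+iv$ and $m=(v+\tau u-c)^+/\tau$, this reads
$$\tau_0\dot u=-\tau v,\qquad\tau_0\dot v=\tau(u-m).$$
Without the projection, the solution $x^0=u^0+iv^0$ runs through the left half of the unit circle during $[0,\ell]$ and through the right half during $[\ell,2\ell]$. Thus $v^0+\tau u^0\le1$ on $[0,\ell]$ and at $2\ell$. Evaluating at the time when $x^0=(\tau_0+i)/\sqrt{1+\tau_0^2}$, we see that
$$c^*:=\max(v^0+\tau u^0)>\sqrt{1+\tau_0^2}.$$

For $c=c^*$, the solution of (2.11) is $x^0$. By continuous dependence, we can fix $c<c^*$ and $R_1<c/\sqrt{1+\tau_0^2}$ such that $\frac34\le|x|<R_1$ throughout, and $m=0$ on $[0,\ell]$ and at $2\ell$. The function $m$ does not vanish identically, since otherwise $x=x^0$ and $c\ge c^*$.

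The Lipschitz function $E=\frac12(u^2+v^2-m^2)$ has derivative zero almost everywhere on $\{m=0\}$. Where $m>0$, we have $\dot\tau=-\rho$ and $\tau(u-m)=c-v$. Differentiating this identity gives
$$\dot m=\Big(\frac\tau{\tau_0}-\rho\Big)\frac{u-m}{\tau}-\frac{\tau v}{\tau_0},\qquad\text{so}\qquad\dot E=\Big(\rho-\frac\tau{\tau_0}\Big)\frac{m(c-v)}{\tau^2}>0.$$
Consequently $|x(2\ell)|>1$.

*Next, we discretize.* For small $h>0$, put $L=h/\lambda$, $b=h/\tau_0$ and $\bar\alpha=h^2$. Let $A$ be multiplication by
$$z=L\big(\kappa L-i\sqrt{1-\kappa^2L^2}\big).$$
Since $|z|=L$ and $\operatorname{Re}z=\kappa L^2$, this mapping has the stated properties for any $\mu>0$ and $\nu=(\kappa+\mu)L^2$. Write $t_n=\tau^{(n)}/L$. The conditions on the steps hold provided that
$$|\tau^{(n+1)}-\tau^{(n)}|=\rho h,\qquad\tau_0\le\tau^{(n)}\le\tau_0+\rho\pi.\tag{2.12}$$
With constants independent of $h$ and $\{\alpha_n\}$, the iteration becomes
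$$x_{n+1}=x_n+\frac h{\tau_0}\big(P_C(x_n+i\tau^{(n)}x_n)-x_n\big)+O(h^2|x_n|).$$
We start from $x_1=i$ and alternate two kinds of blocks.

A block of the first kind starts within $\sqrt h$ of $i$. It uses the values
$$\tau_0+\rho h\min\{j,2N-j\},\qquad0\le j<2N,\quad N=\lfloor\ell/h\rfloor,$$
which equal $\tau(jh)+O(h)$. This is Euler's method for (2.11) with local errors $O(h^2)$. By the discrete Gronwall inequality, the iterates stay within $O(\sqrt h)$ of $x(jh)$. For small $h$, their moduli are at least $\frac12$, and the block ends with $1<|x_n|<R_1$.

A block of the second kind repeats the pair of values $\tau_0,\ \tau_0+\rho h$. While $|x_n|\le R_1$, we have
$$|x_n-t_nAx_n|\le R_1\Big(\sqrt{1+\tau_0^2}+O(h)\Big)<c.$$
The projection is then inactive, so $x_{n+1}=q_nx_n$ with $q_n=1-\alpha_n-bt_nz$. Since $bt_n=\lambda+O(h)$ and $\lambda<2\kappa$, there are constants $c_1,c_2>0$ such that
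$$1-c_1h^2\le|q_n|\le1-c_2h^2,\qquad\arg q_n=h+O(h^2).$$
Repeat the pair until $|x_n|\le1$ for the first time. After $O(1/h)$ further pairs, $\arg x_n$ is within $3h$ of $\pi/2$, and we end the block. The moduli have stayed above $1-O(h)$, and now $|x_n-i|=O(h)\le\sqrt h$. A block of the first kind can therefore follow.

Every block begins with the value $\tau_0$ and ends with $\tau_0+\rho h$. Hence the resulting infinite sequence satisfies (2.12). ∎

One might expect the admissible interval in (ii) to widen as the steps grow, since a fixed fluctuation becomes negligible in relative terms. The next theorem shows that its length stays bounded.

**Theorem 2.3.** *Let $0<\lambda<2\kappa$. There is a constant $\Gamma=\Gamma(\kappa,\lambda)$ such that, for every sufficiently large $t$, there exist a polytope $C$ in a Euclidean space of dimension $O(\log t)$, an affine $\kappa$-cocoercive mapping $A$, and periodic sequences satisfying*
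$$t\le t_n\le t+\Gamma,\qquad0<b_n<1,\qquad\lambda\le b_nt_n\le\lambda+\Gamma/t,$$
*for which the iteration $x_{n+1}=(1-b_n)x_n+b_nP_C(x_n-t_nAx_n)$ has a nonconstant periodic orbit in $C$.*

**Proof.** By scaling, assume that $\lambda=1$. Put $K=64\pi^2\kappa^2$. Fix a power of two $P\ge3K$ and a number $\eta>0$ with $P\eta^2\le1$ and $8\pi^2\kappa\eta^2\le\frac15$. Put $\Delta=2048K/\eta^2$. For large $t$, let $Q\ge2P$ be the power of two with $16Q\le t<32Q$.

*First, we define the orbit.* Take one complex coordinate for each $p\in\{2,4,8,\dots,Q\}$ and one further coordinate labelled $*$. Put $w_p=1-e^{2\pi i/p}$ and $w_*=w_Q$. Then
$$4/p\le|w_p|\le2\pi/p,\qquad\operatorname{Re}(1/w_p)=\tfrac12.$$
For $n\in\mathbb Z$, define $d_n$ by
$$d_n(p)=\sqrt p\,e^{2\pi in/p},\qquad d_n(*)=\eta Q\,e^{2\pi in/Q}.$$
Let $x_n=-d_n/w$ coordinatewise, so that $x_{n+1}-x_n=d_n$. Let $A_0$ be diagonal, with entries $2w_p/(1+2\kappa w_p)$ and $w_*/(1+\kappa w_*)$. The reciprocals of these entries have real part at least $\kappa$, so $A_0$ is $\kappa$-cocoercive.

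Let $k_n\in\{0,\dots,P-1\}$ be the residue of $n$ modulo $P$. Define
$$b_n=\frac1{t+\Delta k_n},\qquad t_n=\frac{t+\Delta k_n}{1-k_n/t}.$$
These satisfy the required bounds with $\Gamma=2(\Delta+1)P$. Put
$$\begin{aligned}y_n^0&=x_n+td_n,&y_n&=y_n^0+\Delta k_nd_n,\\ \xi_n^0&=-d_n-A_0x_n,\qquad&\xi_n&=\xi_n^0+(k_n/t)d_n.\end{aligned}$$
All these sequences have period $Q$, and
$$x_{n+1}=(1-b_n)x_n+b_ny_n,\qquad x_n-t_nA_0x_n-y_n=t_n\xi_n.\tag{2.13}$$
The numbers $V=\|d_n\|^2$ and $g=\langle\xi_n^0,d_n\rangle$ do not depend on $n$, and $\eta^2Q^2\le V\le\eta^2Q^2+2Q$.

*Next, we show that the numbers $\phi_n=\Delta\big(gk_n+Vk_n^2/(2t)\big)$ satisfy*
$$M_{nj}:=\langle\xi_n,y_n-y_j\rangle-(\phi_n-\phi_j)>0\qquad(j\not\equiv n\bmod Q).\tag{2.14}$$
By periodicity, we may assume that $\theta=|j-n|\in[1,Q/2]$. Direct expansion gives
$$M_{nj}=\langle\xi_n^0,y_n^0-y_j^0\rangle+\frac{k_n}t\langle d_n,y_n^0-y_j^0\rangle+\Delta k_j\langle\xi_n,d_n-d_j\rangle+\frac{\Delta V}{2t}(k_n-k_j)^2.\tag{2.15}$$

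In coordinate $p$, we have
$$\xi_n^0=H_pd_n,\qquad y_n^0=t\Big(1-\frac1{tw_p}\Big)d_n,\qquad H_p=\frac{1-2\kappa w_p}{1+2\kappa w_p}.$$
Here $|H_p|\le1$ and $|H_p-1|\le8\pi\kappa/p$. Put $X_p=|1-e^{2\pi i\theta/p}|\le2\pi\theta/p$. The contribution of this coordinate to the first term of (2.15), divided by $t$, is at least
$$\frac{pX_p^2}2-8\pi\kappa X_p-\frac{p^2X_p}{4t}\ \ge\ \frac{pX_p^2}4-\frac Kp-\frac{\pi\theta p}{2t}.$$
One of the indices satisfies $2\theta\le p<4\theta$, and for it $pX_p^2/4\ge\theta$. Since $\sum1/p\le1$ and $\sum p\le2Q$, the sum over $p$ is at least $\frac45\theta-K$.

In coordinate $*$, we have $|\xi_n^0|\le2\pi\kappa\eta$ and $|y_n^0-y_j^0|\le4\pi\eta t\theta$. This coordinate therefore contributes at least $-t\theta/5$. Altogether, the first term of (2.15) is at least $t(\frac35\theta-K)$.

Since $\langle d_n,d_n-d_j\rangle\ge0$ and $\|x_n-x_j\|\le\theta\sqrt V$, the second term is at least $-PV\theta/t\ge-t\theta/10$. Since $\|\xi_n\|=O(\sqrt t)$ and $\|d_n-d_j\|\le\sqrt8\,\pi\theta$, the third term is at least $-t\theta/10$ for large $t$. As $V/t^2\ge\eta^2/1024$, we obtain
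$$M_{nj}/t\ge\tfrac25\theta-K+K(k_n-k_j)^2.$$
This is positive if $k_n\ne k_j$. If $k_n=k_j$, then $\theta\ge P\ge3K$, and it is again positive. Thus (2.14) holds.

*Finally, we construct the polytope.* Let $\{\psi_n\}$ be the $Q$-periodic solution of $\psi_{n+1}=(1-b_n)\psi_n+b_n\phi_n$. Add one real coordinate and, for $\Lambda>0$, set
$$\hat x_n=(x_n,\psi_n/\Lambda),\qquad\hat y_n=(y_n,\phi_n/\Lambda),\qquad C=\operatorname{conv}\{\hat y_1,\dots,\hat y_Q\},\qquad A(x,s)=(A_0x,\Lambda).$$
Then $A$ is $\kappa$-cocoercive and $\hat x_{n+1}=(1-b_n)\hat x_n+b_n\hat y_n$. Hence $\operatorname{dist}(\hat x_{n+1},C)\le(1-b_n)\operatorname{dist}(\hat x_n,C)$, and periodicity forces $\hat x_n\in C$. By (2.13),
$$\langle\hat x_n-t_nA\hat x_n-\hat y_n,\ \hat y_n-\hat y_j\rangle=t_nM_{nj}+\Lambda^{-2}(\psi_n-\phi_n)(\phi_n-\phi_j).$$
For large $\Lambda$, (2.14) makes this nonnegative for all $n$ and $j$. Thus $\hat y_n=P_C(\hat x_n-t_nA\hat x_n)$, and $\{\hat x_n\}$ is the required orbit. ∎

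We can now settle the printed condition (1.4).

**Corollary 2.3.** *Let $A$ be $L$-Lipschitz and relaxed $(\mu,\nu)$-cocoercive, with $\kappa>0$ given by (1.1). Consider (1.2) with $T=I$ under (1.3) and (1.4). Put $\lambda_n=\gamma_n(1-\delta_n)(1-\omega_n)t_n$ and suppose that $\limsup\lambda_n<2\kappa$. If $\liminf\lambda_n\ge1$, then $\{x_n\}$ converges strongly to the unique point of $VI(C,A)$. For every $\lambda\in(0,\min\{1,2\kappa\})$, this conclusion can fail under the assumption $\liminf\lambda_n\ge\lambda$.*

**Proof.** The set $VI(C,A)$ is a singleton because $P_C(I-\kappa A)$ is a contraction. The first assertion now follows from Corollary 2.1(i). For the second, apply Theorem 2.2 with $J=1$, and take $f=0$, $\alpha_n=\bar\alpha/n$, $\beta_n=\frac12-\alpha_n$, $\gamma_n=\delta_n=\frac12$ and $\omega_n=1-4b$. ∎

**Remark 2.1.** The bound $2\kappa$ on $\lambda_n$ is necessary, as $C=\mathbb R$, $Ax=x/\kappa$ and $f=0$ show.

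A bound on $a_n$ is also necessary. Take constant parameters with $p=t/(2\kappa)>2$ and $\vartheta=b/a<p-2$. In $\mathbb C$, for small $\psi>0$, let
$$Ax=\frac{1-e^{i\psi}}{2\kappa}\,x,\qquad C=\{x:\operatorname{Im}(xe^{-i\psi})\le0\}.$$
Then $y=P_C(1-tA1)=e^{i\psi}(p-(p-1)\cos\psi)$, and $d=y-1$ satisfies
$$\operatorname{Re}d=\tfrac12(p-2)\psi^2+O(\psi^4),\qquad|d|^2=\psi^2+O(\psi^4).$$
Hence $1-\vartheta d\in C$ and $|1-\vartheta d|<1$. With $Tx=Sx=P_C((1-\vartheta d)x)$ and $f\equiv1$, the constant sequence $x_n=1$ solves (2.1), although $F=\{0\}$. So convergence can fail whenever $t>4\kappa$ and $a>2\kappa b/(t-4\kappa)$.

In the same example, $1-tA1-y=it\beta y$ for some real $\beta$. If $\partial\varphi$ is replaced by the maximal monotone operator $x\mapsto i\beta x$ on $\mathbb C$, then (1.5) becomes multiplication by $1+bd$, whose modulus exceeds $1$ for every $b>0$. Thus the subdifferential structure is essential beyond $4\kappa$.

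We have not determined the largest admissible $a(\varepsilon)$, nor the exact interval length between $4\kappa-2\lambda$ and $\Gamma$ at which convergence first fails.
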